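\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}_1}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Pg}{\mathcal{P}^{>}}
\newcommand{\Pl}{\mathcal{P}^{<}}
\newcommand{\Bx}{B_{\mathbf{x}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title[How weak are weak minimax rates?]{How Weak Are Weak Minimax Rates For Statistical Inverse Learning Problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a function $f$ from noisy values of $Af$ at i.i.d.\ points, under a H\"older source condition. Blanchard and M\"ucke proved that a one-sided eigenvalue bound $\mu_j\gtrsim j^{-b}$ gives a minimax lower bound along a subsequence of sample sizes. Under an additional doubling condition they obtained it for all large sample sizes. We determine how far the first statement can be improved. For prediction, doubling is superfluous. In every stronger norm of their scale, and for every operator $A$, the bound fails by a power of $n$ for a suitable design, with at most one exceptional value of $b$. We find the best exponent valid for all $n$, the longest possible runs of exceptional sample sizes, and their largest possible frequency. In particular, the bound on the reconstruction error always holds on a set of lower logarithmic density at least $1/(b+1)$, and this is optimal. For numerical differentiation the optimal density is $3/(b+1)$.
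\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}
A known linear operator $A$ maps a Hilbert space $\h$ to functions on a set $\X$. The data are
\[
Y_i=(Af)(X_i)+\eps_i,\qquad i=1,\dots,n,
\]
where the $X_i$ are i.i.d.\ with law $\nu$, called the design, and the noise has variance at most $\sigma^2$. Let $B$ be the covariance operator determined by $A$ and $\nu$, with eigenvalues $\mu_1\ge\mu_2\ge\dots$. The target lies in the image under $B^r$ of the ball of radius $R$. The error is measured by $\|B^s(\hat f-f)\|$, which ranges from reconstruction ($s=0$) to prediction ($s=\frac12$).

Blanchard and M\"ucke \cite{BM} showed that if $\mu_j\asymp j^{-b}$, then the minimax error has the order
\begin{equation}\label{an}
a_n=R\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{b(r+s)}{2br+b+1}}.
\end{equation}
Their lower bound \cite[Theorem 3.5]{BM} has two forms. If $\mu_j\ge\alpha j^{-b}$, then $a_n$ is a \emph{weak} lower rate, valid for infinitely many $n$. If also $\mu_{2j}/\mu_j$ is bounded below, it is a \emph{strong} lower rate, valid for all large $n$. They suggest that this doubling condition is what separates the two notions \cite[Section 4]{BM}, but give no example. The weak bound also leaves open how rare its sample sizes may be, and how small the error may be between them. We answer these questions.

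\subsection{Overview of the results}
Put $\tau=1-2s$ and suppose that $\alpha j^{-b}\le\mu_j\le\beta j^{-b_0}$. For $b_0=1$ the second inequality is no restriction. Define
\begin{equation}\label{astar}
a_n^*=R\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{b(r+s)}{2br+b+1-(b-b_0)\tau}},
\qquad \gamma=\frac{1+b\tau}{1+b_0\tau}.
\end{equation}
We prove that the minimax error is at least a constant times
\begin{itemize}
\item $a_n^*$, for all large $n$;
\item $a_n$, for some $n$ in every window $[m,Cm^\gamma]$ with $m$ large;
\item $a_n$, on a set of sample sizes of lower logarithmic density at least $1/(1+b\tau)$.
\end{itemize}
The two exponents and the density are optimal, already for deconvolution.

The failure of the strong bound does not require a special operator. Let $s<\frac12$, and let $A$ be \emph{any} operator which admits a design with $\mu_j\gtrsim j^{-b_0}$ for some $b_0<b$. We construct a design with $\mu_j\gtrsim j^{-b}$ for which the minimax error is polynomially smaller than $a_n$ throughout infinitely many windows $[m,m^{\gamma'}]$, for each $\gamma'<\gamma$.

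For numerical differentiation, the running example of \cite{BM}, we also find all three optimal values. The first two correspond to $b_0=2$, and the density is $(1+2\tau)/(1+b\tau)$. As an illustration, take $s=0$, $r=\frac12$ and $b=4$. The weak rate is $n^{-2/9}$, while the best strong power rate is $n^{-2/7}$. The bound $n^{-2/9}$ can fail on a set of logarithmic density $2/5$, and on no set of larger density.

\subsection{Related work}
Explicit lower rates in this area are usually derived from regularity of the spectrum; see Table \ref{tab}. Caponnetto and De Vito \cite{CDV} assume two-sided power decay, as do the later results for stronger norms and misspecified targets \cite{FS,ZLL}. In \cite{BM2}, power decay is replaced by bounds on the ratios $\mu_{2j}/\mu_j$, so a doubling condition is retained.

\begin{table}[h]
\small
\begin{tabular}{|l|l|l|}\hline
 & Assumption on the spectrum & Lower bound\\ \hline
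\cite{CDV,FS,ZLL} & $\mu_j\asymp j^{-b}$ & all large $n$\\
\cite{BM} & $\mu_j\gtrsim j^{-b}$ and doubling & all large $n$\\
\cite{BM2} & bounds on $\mu_{2j}/\mu_j$ & all large $n$\\
\cite{BM} & $\mu_j\gtrsim j^{-b}$ & an unspecified subsequence\\
This paper & $\mu_j\gtrsim j^{-b}$ & optimal exponent, windows and density\\ \hline
\end{tabular}
\medskip
\caption{Explicit lower rates under source conditions.}\label{tab}
\end{table}

For arbitrary spectra, the minimax risk is known in variational form. In white noise, truncated series estimators are minimax up to a constant \cite{DLM,DM}. For random design and squared loss, Pathak, Wainwright and Xiao \cite{PWX} characterize the risk over ellipsoids. Propositions \ref{up} and \ref{low} below are versions of these facts for all moments. We include their short proofs and do not regard them as new. Our contribution is to determine how this risk can oscillate under a one-sided eigenvalue bound, and which oscillations a design can produce when the operator is given. We know of no earlier result on either question.

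Several tools are borrowed. The construction for a general operator uses volume sampling \cite{DRVW}; identities of the kind in Lemma \ref{dpp} appear in \cite{BBC,DKM,FSS}. For differentiation we use the classical theory of the string \cite{KK} and adaptive partitions in the manner of Birman and Solomyak \cite{BS}. Cantor measures with irregular spectral asymptotics are known \cite{KN}. The form of our density statements is modelled on minimum modulus theorems for entire functions \cite{Barry}.

Section \ref{prelim} fixes the notation. The results are stated in Section \ref{main} and discussed in Section \ref{disc}. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds. The appendices contain the lemmata on volume sampling and on the spectrum of the differentiation problem.

\section{Notation and Preliminaries}\label{prelim}

\subsection{Operators and designs}
We keep the assumptions of \cite{BM}. The space $\X$ is standard Borel, $\h$ is real and separable, and $(Af)(x)=\langle f,F_x\rangle$ for a measurable map $x\mapsto F_x$ with $\|F_x\|\le\kappa$. We write $K(x,x')=\langle F_x,F_{x'}\rangle$ and
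\[
B=B_\nu=\int F_x\otimes F_x\,d\nu(x)=\sum_{j\ge1}\mu_j\,e_j\otimes e_j,
\qquad \Bx=\frac1n\sum_{i=1}^nF_{X_i}\otimes F_{X_i}.
\]
Whenever a risk is considered, $B$ is assumed to have infinite rank.

\begin{example}[Deconvolution]
Let $\X=\R$, $\h=L^2(\R)$ and $Af=k*f$, where $0\ne k\in L^2(\R)$. Then $K(x,x)=\|k\|^2=\kappa^2$, and $K(x,x')\to0$ as $|x-x'|\to\infty$.
\end{example}

\begin{example}[Differentiation]
Let $\X=[0,1]$, $\h=\{f\in L^2[0,1]:\int f=0\}$ and $(Af)(x)=\int_0^xf$. Then $K(x,x')=x\wedge x'-xx'$. The $\mu_j$ are the min-max values of the quotient $\int g^2d\nu/\int(g')^2dx$ on $H_0^1[0,1]$.
\end{example}

\subsection{Statistical model and prior classes}
Fix $r>0$, $s\in[0,\frac12]$, $p>0$ and $b>1$. Let $\theta=(R,M,\sigma)$ range over positive triples with $M\ge\sigma$. The model at $\nu$ consists of all laws of $(X,Y)$ such that $X\sim\nu$, $\E[Y|X]=(Af)(X)$ for some $f=B^rg$ with $\|g\|\le R$, and
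\[
\E\big[|Y-(Af)(X)|^m\,\big|\,X\big]\le\tfrac12m!\,\sigma^2M^{m-2}\qquad(m=2,3,\dots).
\]
The restriction $M\ge\sigma$ ensures that $N(0,\sigma^2)$ noise, which is also used for the lower bounds in \cite{BM}, is allowed. The minimax error is
\[
\RR_n=\inf_{\hat f}\ \sup\ \E\big[\|B^s(\hat f-f)\|^p\big]^{1/p},
\]
where the supremum is over the model at $\nu$.

The class $\Pg(b,\alpha)$ contains the designs with $\mu_j\ge\alpha j^{-b}$ for all $j$, and $\Pl(b_0,\beta)$ those with $\mu_j\le\beta j^{-b_0}$ for all $j$. We write $\Pg(b)$ and $\Pl(b_0)$ for the unions over $\alpha>0$ and $\beta>0$. Since $\tr B\le\kappa^2$, every design belongs to $\Pl(1,\kappa^2)$.

\subsection{Spectral functionals}
We abbreviate
\[
u=r+s,\qquad\tau=1-2s,\qquad h=b\tau,\qquad T_n=(R^2n/\sigma^2)^{1/(2br+b+1)},
\]
and note that $2br+b+1=2bu+1+h$. Set
\[
\Psi_n^2=\min_{N\ge0}\Big[R^2\mu_{N+1}^{2u}+\frac{\sigma^2}nv_N\Big],\qquad v_N=\sum_{j\le N}\mu_j^{-\tau}.
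\]
In terms of $t_j=\mu_j^{-1/b}$, we have
\begin{equation}\label{Phi}
\Psi_n^2=a_n^2\,\Phi(T_n),\qquad\Phi(t)=\min_{N\ge0}\big[(t/t_{N+1})^{2bu}+t^{-1-h}v_N\big].
\end{equation}
Finally, let
\[
Z(t)=\#\{j:t_j\le t\},\qquad H(t)=t^{-1-h}v_{Z(t)}=\frac1t\sum_{t_j\le t}(t_j/t)^h.
\]
The function $H$ is right-continuous. It jumps upwards at the $t_j$ and is nonincreasing between them, and $t^{1+h}H(t)$ is nondecreasing.

\begin{lem}
For all $t,z>0$,
\begin{gather}
\min(1,H(t))\le\Phi(t)\le z^{-2bu}+z^{1+h}H(zt),\label{sandwich}\\
Z(t)=tH(t)+h\int_0^tH(y)\,dy.\label{count}
\end{gather}
\end{lem}

\begin{proof}
If $N<Z(t)$, the first term in \eqref{Phi} is at least $1$. Otherwise the second is at least $H(t)$. For the upper bound take $N=Z(zt)$. In \eqref{count}, each $t_j\le t$ contributes $(t_j/t)^h$ to the first term on the right and $1-(t_j/t)^h$ to the second.
\end{proof}

\section{Main results: upper and lower bounds without doubling}\label{main}

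\begin{defi}[Weak and strong lower rates \cite{BM}]
The family $(a_n)$ is a \emph{weak} lower rate at $\nu$ if $\inf_\theta\limsup_n\RR_n/a_n>0$. It is a \emph{strong} lower rate if $\inf_\theta\liminf_n\RR_n/a_n>0$.
\end{defi}

\begin{defi}[Logarithmic density]
The logarithmic density of $G\subset\mathbb N$ is the limit of $(\log m)^{-1}\sum_{n\in G,\,n\le m}1/n$ as $m\to\infty$. The lower logarithmic density is the lower limit. We write $G_c=\{n:\RR_n\ge c\,a_n\}$.
\end{defi}

Recall $a_n^*$ and $\gamma$ from \eqref{astar}. The first two theorems give the counterexamples.

\begin{theo}[Every operator]\label{every}
Let $1<b_0<b$, and let $A$ be any operator for which $\Pg(b_0)\ne\emptyset$. There is a design $\nu\in\Pg(b)$ with the following property. For all $r,p>0$, $s<\frac12$ and $\gamma'\in(1,\gamma)$ there is $\eta>0$ such that, for every $\theta$ and infinitely many $m$,
\begin{equation}\label{fail}
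\RR_n\le n^{-\eta}a_n\qquad\text{for all }n\in[m,m^{\gamma'}].
\end{equation}
\end{theo}

\begin{theo}[Extremal designs]\label{extremal}
Let $s<\frac12$, and consider one of the following cases:
\begin{itemize}
\item deconvolution, with $1\le b_0<b$ and $\delta=1/(1+b\tau)$;
\item differentiation, with $b_0=2<b$ and $\delta=(1+2\tau)/(1+b\tau)$.
\end{itemize}
Each of the following statements holds, for all $\theta$, at some design in $\Pg(b)\cap\Pl(b_0)$.
\begin{enumerate}
\item[(i)] The conclusion of Theorem \ref{every} holds, and $\RR_n\le n^{o(1)}a_n^*$ along a subsequence. Along this subsequence, spectral cut-off applied to $\Bx$ with a suitable threshold has error at most $n^{o(1)}a_n^*$ with probability tending to one, uniformly over the model.
\item[(ii)] $\RR_n/a_n\to0$ along a set of logarithmic density $1-\delta$.
\end{enumerate}
\end{theo}

The next two theorems show that these examples cannot be improved.

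\begin{theo}[Lower bounds]\label{lowthm}
Let $A$ be arbitrary, $1\le b_0\le b$ and $\nu\in\Pg(b,\alpha)\cap\Pl(b_0,\beta)$. There is $c>0$, depending only on $p,r,s,b,b_0,\alpha,\beta$, such that for every $\theta$:
\begin{enumerate}
\item[(i)] $\RR_n\ge c\,a_n^*$ for all $n\ge\sigma^2/R^2$;
\item[(ii)] for some $C_\theta$ and all large $m$, the set $G_c$ meets $[m,C_\theta m^\gamma]$;
\item[(iii)] $\displaystyle\sum_{n\in G_c,\ n\le m}\frac1n\ \ge\ \frac{\log m}{1+b\tau}-O(1)$.
\end{enumerate}
\end{theo}

\begin{theo}[Differentiation]\label{diffthm}
For differentiation, every design belongs to $\Pl(2,1)$. Let $\nu\in\Pg(b)$ and $\delta'<(1+2\tau)/(1+b\tau)$. Then there is $c>0$, independent of $\theta$, such that $G_c$ has lower logarithmic density at least $\delta'$.
\end{theo}

We can also give the exact hypotheses for both forms of the lower bound in \cite{BM}.

\begin{theo}[Criteria]\label{criteria}
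For any $A$ and $\nu$, the family $(a_n)$ is a weak lower rate if and only if $\limsup_jj^b\mu_j>0$. It is a strong lower rate if and only if
\[
\liminf_{\lambda\to0}\ \lambda^{1/b}\sum_{\mu_j\ge\lambda}(\lambda/\mu_j)^{1-2s}>0.
\]
\end{theo}

\begin{cor}\label{cor}
For $s=\frac12$, the family $(a_n)$ is a strong lower rate at $\nu$ if and only if $\nu\in\Pg(b)$. For $s<\frac12$ and any given $A$, there is at most one $b$ such that $\Pg(b)$ is nonempty and $(a_n)$ is a strong lower rate at all its elements.
\end{cor}

\section{Discussion}\label{disc}

\emph{Where the gain comes from.} Larger eigenvalues enlarge the source set, which makes estimation harder. For $s<\frac12$ they also reduce the variance term $v_N$. A lower bound on the eigenvalues controls only the first effect. If the spectrum drops from $N^{-b_0}$ to $N^{-b}$ at index $N$, an estimator truncated there has the variance of the slow decay and the bias of the fast one. This gives $a_n^*$. For $s=0$ and $b\to\infty$, its exponent tends to $\frac12$, while that of $a_n$ tends to $r/(2r+1)$.

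\emph{Nearly regular spectra.} The designs constructed for Theorem \ref{extremal}(ii) satisfy $\mu_j=j^{-b+o(1)}$. Hence knowing the exact decay exponent does not improve the density.

\emph{Knowledge of the design.} As in \cite[Theorem 3.5]{BM}, the risk $\RR_n$ refers to a single design, so estimators may depend on $\nu$. The spectral cut-off estimator in Theorem \ref{extremal}(i) belongs to the class studied in \cite{BM}, and depends on $\nu$ only through its threshold.

\emph{Other operators.} If all designs lie in $\Pl(b_0)$ and one lies in $\Pg(b_0)$, then Theorems \ref{every} and \ref{lowthm} identify $\gamma$ as the exact window exponent of $A$. We do not determine the optimal strong exponent or the optimal density for each individual operator. The two examples show that the density depends on $A$.

\section{Proof of Upper Bounds}\label{upper}

In this section, constants $C$ may depend on the operator and on all fixed parameters, including $\theta$.

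\subsection{A series estimator}

\begin{prop}\label{up}
For every design, $\RR_n\le C\Psi_n$.
\end{prop}

\begin{proof}
We may assume $p\ge2$. Let $N$ attain the minimum in $\Psi_n$. If $N=0$, use $\hat f=0$. Otherwise, comparison with $N-1$ gives $\mu_N^{2r+1}\ge\sigma^2/(R^2n)$, so $1/(n\mu_N)\le C$.

Let $\Pi$ be the projection onto the span of $e_1,\dots,e_N$, and put $\hat f=\frac1n\sum_iY_iB^{-1}\Pi F_{X_i}$. Its mean is $\Pi f$, and $\|B^s(f-\Pi f)\|\le R\mu_{N+1}^u$. The variable $\|B^{s-1}\Pi F_X\|^2$ has mean $v_N$ and is at most $\kappa^2\mu_N^{2s-2}\le\kappa^2v_N/\mu_N$. Also $\E[|Y|^p|X]\le C$.

Rosenthal's inequality \cite{Pin} states that independent centered variables $\xi_i$ in a Hilbert space satisfy
\[
\E\Big\|\sum_i\xi_i\Big\|^p\le C_p\Big[\Big(\sum_i\E\|\xi_i\|^2\Big)^{p/2}+\sum_i\E\|\xi_i\|^p\Big].
\]
It gives $\E\|B^s(\hat f-\Pi f)\|^p\le C(v_N/n)^{p/2}\big(1+(n\mu_N)^{1-p/2}\big)\le C(v_N/n)^{p/2}$.
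\end{proof}

By this proposition and \eqref{Phi}, the conclusion of Theorem \ref{every} follows from the next statement. For every small $\zeta>0$ there is $\zeta'>0$ such that, for infinitely many $N$,
\begin{equation}\label{goal}
\Phi(t)\le N^{-\zeta'}\qquad\text{for all }t\in[N^{1/\gamma+\zeta},N^{1-\zeta}].
\end{equation}
Indeed, $T_n$ is a constant times a fixed power of $n$, and $(1-\zeta)/(1/\gamma+\zeta)\to\gamma$ as $\zeta\to0$.

\subsection{Proof of Theorem \ref{every}}
We first build a measure which guarantees $\mu_j\gtrsim j^{-b}$. We then add finite point sets which lift almost all eigenvalues out of prescribed ranges.

For a finite set $S\subset\X$, let $K_S$ be its kernel matrix, $U_S$ the uniform measure on $S$, and $D(x,S)$ the squared distance from $F_x$ to the span of $\{F_y:y\in S\}$. Put
\[
w(N)=\sup_{|S|=N}\ 1/\tr K_S^{-1},
\]
where singular matrices contribute zero. By Lemma \ref{width}, $Nw(N)$ is nonincreasing, and our hypothesis gives $w(N)\ge N^{-b_0}/C$.

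\smallskip
\textbf{Step 1: the base measure.} For $l\ge1$ let $w_l=w(2^l)$, and choose $S_l$ with $|S_l|=2^l$ and $\tr K_{S_l}^{-1}\le2/w_l$. The nonzero eigenvalues of $B_{U_{S_l}}$ are those of $2^{-l}K_{S_l}$. Their reciprocals sum to at most $2^{l+1}/w_l$, so at least half of them are $\ge w_l/4$. Let
\[
q_l=2^{-bl}/w_l\le C2^{-(b-b_0)l},\qquad\nu_1=\sum_{l\ge1}q_lU_{S_l}.
\]
This is a finite measure, and $\mu_{2^{l-1}}(B_{\nu_1})\ge2^{-bl}/4$. Hence every design which dominates a positive multiple of $\nu_1$ lies in $\Pg(b)$.

\smallskip
\textbf{Step 2: one point set.} Let $\eps=\min(1,b-b_0)/4$. Since $2^{3\eps l}q_l\to0$, there are infinitely many $L$ such that
\begin{equation}\label{peak}
q_l\le2^{-3\eps(l-L)}q_L\qquad\text{for all }l\ge L.
\end{equation}
Fix such an $L$ and put $N=2^L$. Let $c_l$ be proportional to $2^{-\eps|l-L|}$, with $\sum_lc_l=1$. Draw a random set $P$ as in Lemma \ref{dpp}, with $\pi=\sum_lc_lU_{S_l}$ and $\lambda=w_L$. By Lemma \ref{width}, $\E|P|\le2N$. Writing $D_l=\int D(x,P)\,dU_{S_l}(x)$, we get from Lemma \ref{dpp} that
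\[
c_l\,\E D_l\le w_L\,\E|P\cap S_l|\le2w_L\min(2^l,N).
\]
Therefore the variable
\[
w_L\tr K_P^{-1}+\sum_l\frac{c_l^2D_l}{2w_L\min(2^l,N)}
\]
has mean at most $2$. Fix a realization for which it is at most $2$. Using also \eqref{size}, we obtain
\begin{equation}\label{Pprop}
\tr K_P^{-1}\le CN^{b_0},\qquad|P|\le3N,\qquad D_l\le Cw_L\min(2^l,N)\,2^{2\eps|l-L|}.
\end{equation}
For $l\le L$ we have $w_L/w_l\le2^{l-L}$ and $1-2\eps\ge\eps$, so $q_lD_l\le C2^{l(1-b)}(2^l/N)^\eps$. For $l\ge L$, \eqref{peak} gives $q_lD_l\le CN^{1-b}2^{-\eps(l-L)}$. As $\eps<b-1$, summing yields
\begin{equation}\label{resid}
\sum_{l:\,2^l>y}q_lD_l\le Cy^{1-b}(y/N)^\eps\qquad(0<y\le N).
\end{equation}
None of these constants depends on $L$.

\smallskip
\textbf{Step 3: the design.} Put $N_0=1$. Choose $N_k=2^{L_k}$ with $L_k$ satisfying \eqref{peak} and $\log N_k\ge N_{k-1}^b$. Let $P_k$ be the corresponding sets from Step 2. Define $\nu$ as the probability measure proportional to
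\[
\nu_1+\sum_{k\ge1}\frac1{N_{k-1}^bN_k}\sum_{x\in P_k}\delta_x.
\]
By Step 1, $\nu\in\Pg(b)$. The design does not depend on $r,s,p$ or $\theta$.

Fix $k$, write $N=N_k$ and $P=P_k$, and let $1\le t\le N$. Put $y=t(t/N)^{\eps/b}\le t$. Let $E$ be the span of the $F_x$ with $x$ in one of $P_1,\dots,P_k$, or in some $S_l$ with $2^l\le y$. Then $\dim E\le|P|+C\log N+2y$. By \eqref{resid}, the compression of $B$ to $E^\perp$ has trace at most
\[
Cy^{1-b}(y/N)^\eps+CN^{-b}\le Cy^{1-b}(t/N)^\eps=Cy\,t^{-b}.
\]
Here $CN^{-b}$ accounts for the sets $P_i$ with $i>k$. The compression thus has at most $Cy$ eigenvalues $\ge t^{-b}$. By interlacing,
\[
Z(t)\le|P|+Cy+C\log N.
\]

The first $|P|$ eigenvalues of $B$ dominate those of $K_P/(CN\log N)$. H\"older's inequality and \eqref{Pprop} give
\[
v_{|P|}\le|P|^{1-\tau}\big(CN\log N\,\tr K_P^{-1}\big)^\tau\le CN^{1+b_0\tau}\log N.
\]
Each further index $j\le Z(t)$ contributes at most $1/t$ to $H(t)$. Hence
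\[
H(t)\le C\Big[\frac{N^{1+b_0\tau}\log N}{t^{1+b\tau}}+\Big(\frac tN\Big)^{\eps/b}+\frac{\log N}t\Big].
\]
For some $\zeta_1>0$ and all large $k$, this is at most $N^{-\zeta_1}$ on $[N^{1/\gamma+\zeta},N^{1-\zeta/2}]$. Apply \eqref{sandwich} with $z=N^{\zeta_2}$, where $\zeta_2=\min(\zeta/2,\zeta_1/(2+2h))$. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{extremal}}
Let $0\le d<b$, and let $1=N_0<N_1<\cdots$ be powers of two. Define
\[
\ell_1=1,\qquad\ell_j=N_i^{d-b}j^{-d}\quad(N_i<j\le N_{i+1}).
\]
This sequence is nonincreasing, and $j^{-b}\le\ell_j\le j^{-d}$. We use two choices.
\begin{itemize}
\item For (i), take $d=b_0$ and $N_i=2^{i!}$ for $i\ge1$.
\item For (ii), take $N_i=2^{i^2}$, with $d=0$ for deconvolution and $d=2$ for differentiation. Then $\ell_j=j^{-b+o(1)}$.
\end{itemize}
In both cases $\ell_j\le Cj^{-b_0}$ and $\sum_{j>N_i}\ell_j\le N_i^{1-b+o(1)}$. In particular, $(\ell_j)$ is summable.

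\smallskip
\textbf{Step 1: a design with $\mu_j\asymp\ell_j$.} For deconvolution, choose points $x_j$ successively such that $|K(x_i,x_j)|\le\kappa^22^{-i-j-1}$ for $i\ne j$. Their Gram matrix lies between $\frac12\kappa^2I$ and $\frac32\kappa^2I$. Let $\nu=\sum_jp_j\delta_{x_j}$, with $p_j$ proportional to $\ell_j$. The nonzero eigenvalues of $B$ are those of the matrix $(\sqrt{p_ip_j}\,K(x_i,x_j))$, so $\mu_j\asymp\ell_j$.

For differentiation, apply Lemma \ref{cantor} with $L_k=2^{-k}N_i^{2-b}$ for $N_i\le2^k<N_{i+1}$.

\smallskip
\textbf{Step 2: the minimax error.} Put $\omega=(1+d\tau)/(1+b\tau)$ and $\bar N_i=N_{i+1}^\omega N_i^{1-\omega}$. Take $N=N_{i+1}$ in \eqref{Phi} and use $v_N\le N\mu_N^{-\tau}$. This gives
\begin{equation}\label{tooth}
\Phi(t)\le C\big[(t/N_{i+1})^{2bu}+(\bar N_i/t)^{1+h}\big].
\end{equation}

In case (ii), $\omega=\delta$. By \eqref{tooth}, $\Phi(t)\to0$ along the union of the intervals $[i\bar N_i,N_{i+1}/i]$. The $i$-th interval has logarithmic length $(1-\delta)(2i+1)\log2-2\log i$, while $\log N_i=i^2\log2$. So the set of $n$ for which $T_n$ lies in this union has logarithmic density $1-\delta$. Proposition \ref{up} gives (ii).

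In case (i), write $N=N_{i+1}$. Then $\bar N_i=N^{1/\gamma+o(1)}$, so \eqref{tooth} gives \eqref{goal}. Also $\mu_N=N^{-b_0+o(1)}$. For $n=\lceil N^{2bu+1+b_0\tau}\rceil$ we obtain $\Psi_n\le N^{-bu+o(1)}=n^{o(1)}a_n^*$.

\smallskip
\textbf{Step 3: spectral cut-off.} Keep this $n$. Put $\Lambda=\mu_N$ and $\lambda=\mu_{N+1}\asymp N^{-b}$, and note that $n\Lambda\ge N^{1+2br+o(1)}$. Let $\Pi$ be the projection onto the span of $e_1,\dots,e_N$. Let $Q$ be the spectral projection of $\Bx$ on $[0,\Lambda/4)$. The error of spectral cut-off at $\Lambda/4$ is
\[
\hat f-f=-Qf+\Bx^{-1}(I-Q)\frac1n\sum_i\eps_iF_{X_i}.
\]
Let $\xi=\|B^{-1/2}\Pi\Bx(I-\Pi)\|$. Second moments of centered averages in Hilbert--Schmidt norm give
\begin{align*}
\E\|(B+\Lambda)^{-1/2}(\Bx-B)(B+\Lambda)^{-1/2}\|^2&\le\frac{\kappa^2}{n\Lambda}\sum_j\frac{\mu_j}{\mu_j+\Lambda}\le N^{-2br+o(1)},\\
\E\xi^2&\le\frac{\kappa^2}{n\Lambda}\sum_{j>N}\mu_j\le\lambda^{2r+1}N^{o(1)}.
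\end{align*}
So, with probability tending to one, $\pm(\Bx-B)\preceq(B+\Lambda)/8$ and $\xi\le\lambda^{r+1/2}N^{o(1)}$. We work on this event, with $N$ large.

There $I-Q$ has rank at most $N$, and $B^{2s}\preceq C(\Bx+\Lambda)^{2s}$ by operator monotonicity. The conditional second moment of the noise term, in the norm $\|B^s\cdot\|$, is therefore at most $CN\Lambda^{-\tau}/n=N^{-2bu+o(1)}$.

For the bias, use the identity $\Pi\Bx\Pi Q=\Pi Q\,\Bx Q-\Pi\Bx(I-\Pi)Q$. Multiply it by $B^{-1/2}$, and use $\Pi\Bx\Pi\succeq\frac34\Pi B$ and $\|\Bx Q\|\le\Lambda/4$. This gives
\[
\tfrac34\|B^{1/2}\Pi Q\|\le\tfrac14\|B^{1/2}\Pi Q\|+\xi.
\]
Hence $\|B^vQ\|\le\lambda^v+2\xi\|B^{v-1/2}\Pi\|$ for $v\ge0$. The last norm is at most $\lambda^{v-1/2}$ if $v\le\frac12$, and at most $C$ otherwise. It follows that $\|B^vQ\|\le2\lambda^v$ for $v\in\{r,s\}$, and so $\|B^sQf\|\le4R\lambda^u$. Markov's inequality for the noise term completes the proof. \qed

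\section{Proof of Lower Bounds}\label{lower}

\subsection{Reduction to the spectrum}
The following is Assouad's argument \cite{Tsy} with unequal side lengths.

\begin{prop}\label{low}
For every design, every $\theta$ and every $n$, we have $\RR_n\ge8^{-1-1/p}\Psi_n$.
\end{prop}

\begin{proof}
Let $N$ be the least index with $\sigma^2v_N/n\ge\Psi_n^2/2$. Testing the minimum in $\Psi_n$ at $N-1$ shows that $R^2\mu_N^{2u}\ge\Psi_n^2/2$. For $\xi\in\{-1,1\}^N$ put
\[
f_\xi=\sum_{j\le N}\xi_j\mu_j^{-s}\sqrt{d_j}\,e_j,\qquad d_j=\frac{\Psi_n^2\mu_j^{-\tau}}{8v_N}.
\]
Then $\sum_jd_j=\Psi_n^2/8$ and $\|B^{-r}f_\xi\|^2=\sum_jd_j\mu_j^{-2u}\le R^2$.

Take $N(0,\sigma^2)$ noise. If $\xi$ and $\xi'$ differ only at $j$, the Kullback--Leibler divergence between the laws of the samples is $2n\mu_j^\tau d_j/\sigma^2\le\frac12$. Their total variation distance is thus at most $\frac12$. For uniformly random $\xi$, every estimator of $\xi_j$ therefore errs with probability at least $\frac14$.

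Given $\hat f$, let $\hat\xi_j$ be the sign of $\langle\hat f,e_j\rangle$, and let $W=\sum_jd_j\mathbf 1\{\hat\xi_j\ne\xi_j\}$. Then $W\le\|B^s(\hat f-f_\xi)\|^2$. Since $W\le\Psi_n^2/8$ and $\E W\ge\Psi_n^2/32$, we have $\PP(W\ge\Psi_n^2/64)\ge\frac18$.
\end{proof}

For $0<\eps\le1$, let $\Gamma_\eps=\{t:H(t)\ge\eps\}$ and $c=8^{-1-1/p}\sqrt{\eps/2}$. Suppose that $\Gamma_\eps$ meets $(T_{n-1},T_n]$ and $n$ is large. Then $H(T_n)\ge\eps/2$, because $t^{1+h}H(t)$ is nondecreasing and $T_{n-1}/T_n\to1$. By \eqref{Phi}, \eqref{sandwich} and Proposition \ref{low},
\begin{equation}\label{transfer}
\Gamma_\eps\cap(T_{n-1},T_n]\ne\emptyset\quad\Longrightarrow\quad n\in G_c.
\end{equation}
As $(2br+b+1)\log(T_n/T_{n-1})=1/n+O(n^{-2})$, it follows that
\begin{equation}\label{transfer2}
\sum_{n\in G_c,\ n\le m}\frac1n\ge(2br+b+1)\int_{\Gamma_\eps\cap[1,T_m]}\frac{dt}t-O(1).
\end{equation}
Moreover $(2br+b+1)\log T_m=\log m+O(1)$. So it suffices to study $\Gamma_\eps$, which does not depend on $\theta$.

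\subsection{Proof of Theorem \ref{lowthm}}
The upper bound on the eigenvalues gives
\begin{equation}\label{vlow}
v_N\ge\beta^{-\tau}N^{1+b_0\tau}/(1+b_0\tau).
\end{equation}
The lower bound gives $Z(t)\ge\lfloor\alpha^{1/b}t\rfloor\ge c_0t$ for large $t$, where $c_0=\alpha^{1/b}/2$. Set
\[
c_1=\frac{\beta^{-\tau}(c_0/2)^{1+b_0\tau}}{1+b_0\tau},\qquad\eps=\min\Big(1,\ c_1,\ \frac{c_0}{2+2h}\Big).
\]

\textbf{(i)} Let $y=(R^2n/\sigma^2)^{1/(2bu+1+b_0\tau)}\ge1$, so that $a_n^*=Ry^{-bu}$. If $N\le y$, then $R^2\mu_{N+1}^{2u}\ge R^2\alpha^{2u}(2y)^{-2bu}$. If $N>y$, then \eqref{vlow} bounds $\sigma^2v_N/n$ below by a constant times $R^2y^{-2bu}$. Now apply Proposition \ref{low}.

\smallskip
\textbf{(ii)} Suppose that $t$ is large and $H<\eps$ on $[t,t^\gamma]$. Using \eqref{count} at $t$ and $t^\gamma$, we get
\[
c_0t^\gamma\le Z(t^\gamma)\le Z(t)+(1+h)\eps t^\gamma,
\]
so $Z(t)\ge c_0t^\gamma/2$. Then \eqref{vlow} gives $H(t)\ge c_1t^{\gamma(1+b_0\tau)-1-h}=c_1\ge\eps$, a contradiction. Thus $\Gamma_\eps$ meets $[T_m,T_m^\gamma]$ for all large $m$, and \eqref{transfer} gives the claim.

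\smallskip
\textbf{(iii)} There is nothing to prove if $\Gamma_\eps$ contains a half-line. Otherwise fix a large $t_0\notin\Gamma_\eps$. Beyond $t_0$, the set $\Gamma_\eps$ is a locally finite union of compact components $[v,w]$, and $H(w)=\eps$ by right-continuity. Consider the continuous function
\[
J(t)=h\int_0^t(H(y)-\eps)\,dy=Z(t)-tH(t)-h\eps t.
\]
It is nonincreasing between the components. For $t\ge t_0$ outside $\Gamma_\eps$,
\[
J(t)\ge(c_0-(1+h)\eps)t\ge\eps t.
\]
By continuity, $J(v)\ge\eps v$ at each left endpoint. On $[v,w]$ we have $H(t)\le\eps(w/t)^{1+h}$. Hence
\[
J(w)-J(v)\le\eps\big(v(w/v)^{1+h}-w\big)\le J(v)\big((w/v)^{1+h}-1\big),
\]
that is, $J(w)\le(w/v)^{1+h}J(v)$. Multiplying over the components, we obtain for $t\notin\Gamma_\eps$
\[
\eps t\le J(t)\le J(t_0)\exp\Big((1+h)\int_{\Gamma_\eps\cap[t_0,t]}\frac{dy}y\Big).
\]
The integral is therefore at least $(1+h)^{-1}\log t-O(1)$. This bound persists inside a component, where the integral grows like $\log t$. We conclude by \eqref{transfer2}. \qed

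\subsection{Proof of Theorem \ref{diffthm}}
The first assertion is part of Lemma \ref{string}, and it forces $b\ge2$. For $\tau=0$ the second follows from Theorem \ref{lowthm}(iii). So let $h>0$, and fix $0<\eta<\frac14$. Define
\[
I_1(t)=\int_0^tH(y)\,dy,\qquad I_2(t)=\int_0^tI_1(y)\frac{dy}y,\qquad J=I_1+\eta I_2.
\]
By \eqref{count},
\[
I_1(t)+hI_2(t)=\int_0^tZ(y)\frac{dy}y=\frac1b\sum_j\log_+(t^b\mu_j).
\]
The function $J$ is comparable to this expression. By Lemma \ref{string} and the bound $Z(t)\ge c_0t$, there are $c_2>0$, $D>1$ and $t_0$ such that
\begin{equation}\label{growth}
J(t)\ge c_2t,\qquad J(t')\le D(t'/t)^{b/2}J(t)\qquad(t'\ge t\ge t_0).
\end{equation}

Let $E=\{t:tH(t)<\eta J(t)\}$, an open set. Almost everywhere on $E$ we have $tJ'=tH+\eta I_1\le2\eta J$. By \eqref{growth}, $E$ contains no half-line, so we may assume $t_0\notin E$. From now on we consider only $t\ge t_0$.

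Outside $E$ we have $H\ge\eta c_2$. On a component $(v,w)$ of $E$,
\[
vH(v)\ge\eta J(v)\ge\eta(v/w)^{2\eta}J(w)\ge\eta c_2w(v/w)^{2\eta},
\]
and therefore
\begin{equation}\label{inside}
H(t)\ge\eta c_2(v/t)^{1+h}(w/v)^{1-2\eta}\qquad(v<t<w).
\end{equation}
Put $L=D^{1/\eta}$ and $\eps=\min(1,\eta c_2L^{-1-h})$. Call a component \emph{long} if $w/v>L$. By \eqref{inside}, the complement of $\Gamma_\eps$ lies in the long components. In logarithmic scale, it avoids the initial fraction $(1-2\eta)/(1+h)$ of each of them.

Let $S=\log(t/t_0)$, and let $S_1$ be the logarithmic measure of the long components within $[t_0,t]$. The rest of $[t_0,t]$ consists of at most $S_1/\log L+2$ intervals. Apply \eqref{growth} on these intervals, and $tJ'\le2\eta J$ on the long components. This gives
\[
S-O(1)\le\log\frac{J(t)}{J(t_0)}\le2\eta S_1+\frac b2(S-S_1)+\eta S_1+O(1).
\]
Hence $S_1\le\frac{b-2}{b-6\eta}S+O(1)$. The logarithmic measure of $[t_0,t]\setminus\Gamma_\eps$ is thus at most
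\[
\frac{h+2\eta}{1+h}\cdot\frac{b-2}{b-6\eta}\,S+O(1).
\]
As $\eta\to0$, the coefficient of $S$ tends to $1-(1+2\tau)/(1+b\tau)$. We conclude by \eqref{transfer2}. \qed

\subsection{Proof of Theorem \ref{criteria} and Corollary \ref{cor}}
By Proposition \ref{low}, \eqref{sandwich} and \eqref{transfer}, the family $(a_n)$ is a strong lower rate if $\liminf_{t\to\infty}H(t)>0$, and a weak one if $\limsup_{t\to\infty}H(t)>0$.

Conversely, suppose that $H(y_k)\to0$ for some $y_k\to\infty$. Given $z>0$, choose $n_k$ with $y_k/T_{n_k}\to z$. Then \eqref{sandwich} gives $\limsup_k\Phi(T_{n_k})\le z^{-2bu}$. Since $z$ is arbitrary, Proposition \ref{up} yields $\liminf\RR_n/a_n=0$. In the same way, $H\to0$ implies $\RR_n/a_n\to0$.

The substitution $\lambda=t^{-b}$ gives the strong criterion. By \eqref{count}, $H\to0$ is equivalent to $Z(t)=o(t)$, and hence to $j^b\mu_j\to0$. This gives the weak criterion.

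For $s=\frac12$ we have $H(t)=Z(t)/t$, whose lower limit is positive exactly when $\nu\in\Pg(b)$. For $s<\frac12$, two values $b_0<b$ with the property in the corollary would contradict Theorem \ref{every}. \qed

\appendix

\section{Volume Sampling}

We use the Gram determinant identities
\begin{equation}\label{gram}
\det K_{S\cup\{x\}}=D(x,S)\det K_S\quad(x\notin S),\qquad\tr K_S^{-1}=\sum_{x\in S}\frac1{D(x,S\setminus\{x\})}.
\end{equation}

\begin{lem}\label{dpp}
Let $\pi$ be a probability measure on countably many points, and let $\lambda>0$. Draw a finite set $P$ of these points with probability proportional to $\det K_P\prod_{x\in P}(\pi_x/\lambda)$. Then
\[
\pi_x\,\E D(x,P)=\lambda\,\PP(x\in P),\qquad\E\tr K_P^{-1}\le1/\lambda.
\]
If $\pi$ has finite support, then also $\E|P|=\tr\big(B_\pi(B_\pi+\lambda)^{-1}\big)$.
\end{lem}

\begin{proof}
By Hadamard's inequality, the weights sum to at most $e^{\kappa^2/\lambda}$. For $x\notin S$, \eqref{gram} gives
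\[
\lambda\,\PP(P=S\cup\{x\})=\pi_xD(x,S)\,\PP(P=S).
\]
Summing over $S$ gives the first formula. For the second, divide by $D(x,S)$ where it is positive, and sum over $S$ and $x$. For finite support, the sum of the weights is $\det(I+B_\pi/\lambda)$. Its logarithmic derivative in $\lambda$ gives the last formula.
\end{proof}

\begin{lem}\label{width}
Let $A$ have infinite rank. Then $Nw(N)$ is positive and nonincreasing. In Lemma \ref{dpp} with $\lambda=w(N)$, we have $\E|P|\le2N$. Every design satisfies $\mu_{4N+1}\le w(N)$.
\end{lem}

\begin{proof}
Positivity follows from infinite rank. Remove from $S$ the point with the largest term in the sum in \eqref{gram}. The other terms do not increase, so neither does $|S|^{-1}\tr K_S^{-1}$. This proves monotonicity. Consequently, every finite $P$ satisfies
\begin{equation}\label{size}
|P|\le N+Nw(N)\tr K_P^{-1}.
\end{equation}
Taking expectations gives $\E|P|\le2N$. For finitely supported $\pi$, each eigenvalue of $B_\pi$ which is at least $w(N)$ contributes at least $\frac12$ to $\E|P|$. So there are at most $4N$ of them. By the law of large numbers, every $B_\nu$ is a norm limit of such operators $B_\pi$.
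\end{proof}

\section{The Spectrum of the Differentiation Problem}

\begin{lem}\label{cantor}
Let $L_0=1$ and $0<L_{k+1}\le L_k/2$. There is a design such that
\[
2^{-k}L_k/64\le\mu_j\le2^{-k}L_k/2\qquad(2^k<j\le2^{k+1},\ k\ge0).
\]
\end{lem}

\begin{proof}
Start from $[0,1]$. Divide each interval of generation $k$ into halves, and keep an interval of length $L_{k+1}$ at the center of each half. Let $\nu$ give mass $2^{-k}$ to each interval of generation $k$. This measure has no atoms, and is symmetric on each such interval.

If $g$ vanishes at the centers of the $2^k$ intervals of generation $k$, then $\int g^2d\nu\le2^{-k}(L_k/2)\int(g')^2$. This bounds $\mu_{2^k+1}$ from above.

On each of the $2^{k+1}$ halves, take the tent function $g$ of height one. It has $\int(g')^2=8/L_k$. By symmetry, its $\nu$-average over that half is $1-L_{k+1}/L_k\ge\frac12$, so $\int g^2d\nu\ge2^{-k-3}$. The tents are orthogonal for both quadratic forms. This bounds $\mu_{2^{k+1}}$ from below.
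\end{proof}

\begin{lem}\label{string}
Every design satisfies $\mu_j\le j^{-2}$. If $\nu\in\Pg(b)$ and $V(z)=\sum_j\log_+(z\mu_j)$, then $V(z')\le C\sqrt{z'/z}\,V(z)$ for all large $z$ and all $z'\ge z$.
\end{lem}

\begin{proof}
Put $\mathsf n(z)=\#\{j:\mu_j\ge1/z\}$ and $U(z)=\sum_j\log(1+z\mu_j)$. We first show that, with an absolute constant $C$,
\begin{equation}\label{nU}
\mathsf n(z')\le\sqrt{z'},\qquad\mathsf n(z')\le C\sqrt{z'/z}\,\big(U(z)+\log(1+z)\big)\qquad(z'\ge z\ge1).
\end{equation}

Assume for now that $\nu$ has a positive continuous density. Starting from $0$, cut off consecutive intervals $I$ with $\nu(I)|I|=1/z'$ for as long as possible, and let $m$ be their number. If $g$ vanishes at both ends of an interval $I$, then $g^2\le\frac14|I|\int_I(g')^2$ on $I$. Imposing zeros at the $m$ cut points gives $\mu_{m+1}\le1/(4z')$. By Cauchy--Schwarz, $m\le\sqrt{z'}$.

Merge these intervals in consecutive groups of $k=\lceil\sqrt{z'/z}\rceil$. Again by Cauchy--Schwarz, we obtain $m'=\lfloor m/k\rfloor$ intervals with $z\nu(I)|I|\ge1$. Let $\psi$ solve
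\[
\psi(x)=x+z\int_0^x(x-y)\psi(y)\,d\nu(y).
\]
For $x_1<\dots<x_l$, the determinant of the kernel matrix is $x_1(x_2-x_1)\cdots(1-x_l)$. The Picard series for $\psi(1)$ is therefore the Fredholm series for $\det(I+zB)$, and $\psi(1)=e^{U(z)}$.

Both $\psi$ and $\psi'$ are nondecreasing. On a merged interval $I=[x,y]$,
\[
\psi(y)\ge\psi(x)+|I|\psi'(x),\qquad\psi'(y)\ge\psi'(x)+z\nu(I)\psi(x),
\]
so the product $\psi\psi'$ at least doubles. At the end of the first merged interval, this product is at least $|I|\ge1/z$. Also $\psi'(1)\le(1+z)\psi(1)$. Hence $2^{m'-1}\le z(1+z)e^{2U(z)}$. Together with $m\le k(m'+1)$, this shows that $m$ obeys both bounds in \eqref{nU}.

A general $\nu$ is a weak limit of such designs. The map $x\mapsto F_x\otimes F_x$ is continuous in trace norm, so the eigenvalues and $U(z)$ converge. An eigenvalue which is at least $1/z'$ in the limit eventually exceeds $1/(4z')$. Thus \eqref{nU} holds for every design. Its first part, with $z'=1/\mu_j$, gives $\mu_j\le j^{-2}$.

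Now let $\nu\in\Pg(b)$. Then $\log(1+z)=O(U(z))$, so $\mathsf n(z')\le C_1\sqrt{z'/z}\,U(z)$ for large $z$, with some $C_1\ge1$. Since $V(z)=\int_0^z\mathsf n(y)\,dy/y\le U(z)$, integration gives
\[
V(z')\le(1+2C_1)\sqrt{z'/z}\,U(z).
\]
With $C_2=16C_1^2$, we also have
\[
U(z)=\int_0^\infty\frac{z\,\mathsf n(y)}{y(y+z)}\,dy\le V(C_2z)+\frac{2C_1}{\sqrt{C_2}}\,U(z),
\]
so $U(z)\le2V(C_2z)$. Combining the two bounds and replacing $z$ by $z/C_2$ finishes the proof.
\end{proof}

\end{document}
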